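\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title[Reach and Normality]{Reach and Normality: Sharp Limits for
  Randomized Experiments under Unknown Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Randomized experiments, interference, read-$k$ families,
  influence, central limit theorem}

\begin{abstract}
In this article we determine how much unknown interference a randomized
experiment can bear before normal approximation breaks down. Suppose
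that each of $n$ independently assigned treatments affects at most $k$
outcomes, through an unknown network and in an arbitrary way. For bounded
outcomes and variance of order at least $1/n$, we prove that the
Horvitz--Thompson estimator of the average direct effect is
asymptotically normal whenever $k\le n^{1/2-\epsilon}$, and that this
fails at $k=\sqrt n$. On general networks, dependency graph methods stop
at $n^{1/4}$. With only four moments the threshold is exactly $n^{1/3}$.
The Wald interval with its variance multiplied by $k$ is shown to be
valid for all $k=o(n)$ and to have asymptotically minimax length,
including the constant. These results follow from central limit theorems
for read-$k$ families, which we prove through the pairwise influences of
the summands.
\end{abstract}
\maketitle

\section{Introduction}
\label{S:introduction}

Recommenders, ranking models and other learning systems are evaluated by
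randomized experiments on their users. Users interact, so the treatment
given to one of them changes the outcomes of others, usually along links
that the experimenter cannot see. The reported error bars nevertheless
come from the normal distribution. How much interference can they bear?

This paper answers the question in terms of one number, the
\emph{reach}, which is the largest number of outcomes that a single
treatment can affect. We find the power of $n$ at which asymptotic
normality is lost, and the shortest confidence interval that a bound on
the reach can justify.

Interference has traditionally been handled by specifying its structure,
either through groups that do not interact~\cite{HH} or through known
exposure mappings~\cite{AS}. S\"avje, Aronow and Hudgens~\cite{SAH}
showed that standard estimators remain consistent when the structure is
unknown but limited. They also showed that their hypotheses do not imply
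a normal limit, and they based their confidence statements on
Chebyshev's inequality. Chin~\cite{Chin} obtained a normal limit under a
much stronger restriction. This left open where normality ends.

\medskip

An \emph{experiment} consists of units $j\in[n]=\{1,\dots,n\}$,
independent treatments $Z_j\sim\mathrm{Bernoulli}(\pi_j)$, and fixed
unknown functions $y_j\colon\{0,1\}^n\to\mathbb{R}$. The probabilities
$\pi_j$ are known and bounded away from $0$ and $1$. We observe $Z$ and
the outcomes $Y_j=y_j(Z)$. The average direct effect, called the expected
average treatment effect in~\cite{SAH}, is
\[
 \tau=\frac1n\sum_j\E\bigl[y_j(1,Z_{-j})-y_j(0,Z_{-j})\bigr],
\]
where the first argument is the treatment of unit $j$. Its unbiased
Horvitz--Thompson estimator is
\begin{equation}\label{E:HT}
 \hat\tau=\frac1n\sum_jH_j,\qquad
 H_j=\frac{Z_j-\pi_j}{\pi_j(1-\pi_j)}\,Y_j .
\end{equation}
Let $S_j$ consist of $j$ and all coordinates on which $y_j$ depends. The
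experiment has reach at most $k$ if every $i$ lies in at most $k$ of the
sets $S_j$. We do not restrict the size of any individual $S_j$.

The \emph{dependency graph} joins $j$ and $j'$ when $S_j$ and $S_{j'}$
intersect, and earlier work is expressed through its degrees. If they are
at most $d$, the error bounds and intervals of~\cite{SAH} have order
$\sqrt{d/n}$. When $\V[\hat\tau]$ has order $1/n$, Stein's method gives
normality for $d=o(n^{1/4})$ under four moments~\cite{Chin}. For bounded
outcomes, Janson's cumulant criterion~\cite{Janson} allows
$d\le n^{1/2-\epsilon}$. However, the dependency graph counts neighbors
of neighbors. On a $k$-regular network with few short cycles, $d$ has
order $k^2$, and these two conditions become $k=o(n^{1/8})$ and
$k\le n^{1/4-\epsilon}$.

Denser networks have been treated under assumptions on the form of the
interference. Li and Wager~\cite{LW} take a random network and outcomes
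that depend smoothly on the fraction of treated neighbors. Yu, Zhao and
Liu~\cite{YZL} bound the effect of each neighbor. Leung~\cite{Leung},
using the limit theory of~\cite{KMS}, lets effects decay quickly with
network distance.

Functions of independent variables in which each variable is used at most
$k$ times form a \emph{read-$k$ family}. Their variance and tails are
known to be controlled by $k$~\cite{Finner,MB,GLSS}, a fact used for
learning from networked examples in~\cite{WGR}. In particular, the
variance inequality of~\cite{MB} already implies that $\hat\tau$ has
error of order $\sqrt{k/n}$. What is missing is the limiting
distribution. General normal approximations on product
spaces~\cite{Chatterjee,Dobler} reduce this question to the concentration
of a variance proxy, which then has to be established.

\medskip

To this end we attach to each summand the vector of its martingale
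increments, and call the inner product of two such vectors their
\emph{pairwise influence}. The sum over all pairs is a variance proxy.
Deleting the summands that read a given variable makes this sum
independent of that variable. Adding up the effects of all these
deletions bounds the variance of the sum by second moments of the
pairwise influences. Moments of pairwise influences, with a double count
over pairs and deleted sets, are used for training losses by Huang,
Mortveit and Reidys~\cite{HMR}.

Our main results are Theorems~\ref{T:four} and~\ref{T:all}. The first
applies the deletion argument once and needs four moments. The second
iterates it, and shows that a bounded read-$k$ sum is asymptotically
normal as soon as its standard deviation exceeds $kn^\epsilon$.
Corollary~\ref{C:1} gives the resulting thresholds for experiments,
together with matching counterexamples.

\medskip

Section~\ref{S:basic} fixes notation and collects the known inequalities
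that we use. Section~\ref{S:main} states the limit theorems and outlines
their proofs. Section~\ref{S:appl} treats confidence intervals and
interference that decays with distance, and Section~\ref{S:discussion}
describes what remains open. Full proofs are in Section~\ref{S:proofs}.

\section{Some preliminary facts}
\label{S:basic}

Let $Z_1,\dots,Z_m$ be independent, with values in arbitrary spaces, and
let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$. For a scalar or matrix
valued function $f$ of $Z$ put
\[
 \Delta_if=\E[f\mid\mathcal F_i]-\E[f\mid\mathcal F_{i-1}].
\]
We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|$ for the Euclidean
norm and $\|\cdot\|_\op$ for the operator norm. The constant $C$ may change
from line to line.

\begin{lemma}\label{L:increments}
\begin{enumerate}
\item[(a)] If $f$ is a function of $Z_S=(Z_i)_{i\in S}$, then so is every
$\Delta_if$, and $\Delta_if=0$ for $i\notin S$.
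\item[(b)] For $f,g\in L^2$ we have $f-\E f=\sum_i\Delta_if$ and
$\Cov(f,g)=\sum_i\E[\Delta_if\,\Delta_ig]$.
\item[(c)] For $2\le p<\infty$ and a matrix valued function $M$ of $Z$
with $D$ columns,
\[
 \E\Bigl\|\sum_i(\Delta_iM)^T\Delta_iM\Bigr\|_\op^{p/2}
 \le C_p\,D\;\E\|M\|_\op^p ,
\]
where $C_p$ depends only on $p$.
\end{enumerate}
\end{lemma}

Part (c) is a consequence of the inequality of Pisier and Xu~\cite{PX}.
For $D=1$ it is Burkholder's inequality for vectors.

Let $\Phi$ be the standard normal distribution function. For a centered
variable $W$ with variance $\sigma^2>0$ set
\[
 \rho(W)=\sup_x|\Prob(W\le\sigma x)-\Phi(x)|.
\]
The next lemma is a form of the theorem of Heyde and Brown~\cite{HB}.

\begin{lemma}\label{L:HB}
Let $W\in L^4$ be a centered function of $Z$ with variance $\sigma^2>0$,
and let $Q=\sum_i(\Delta_iW)^2$. With an absolute constant $C$,
\[
 \rho(W)^5\le\frac{C}{\sigma^4}
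 \Bigl(\V[Q]+\sum_i\E(\Delta_iW)^4\Bigr).
\]
\end{lemma}

Consider now centered functions $f_j=f_j(Z_{S_j})\in L^4$, $j\in[n]$, and
write
\[
 W=\sum_jf_j,\qquad \sigma^2=\V[W],\qquad J_i=\{j: i\in S_j\}.
\]
The family is \emph{read-$k$} if $|J_i|\le k$ for all $i$. More generally,
weights $\kappa_j>0$ are \emph{admissible} if
$\sum_{j\in J_i}\kappa_j^{-1}\le1$ for all $i$. For a read-$k$ family one
may take $\kappa_j=k$. When the sets $J_i$ differ greatly in size, a
better choice is $\kappa_j=\max_{i\in S_j}|J_i|$. By the Cauchy--Schwarz
inequality, admissible weights satisfy
\begin{equation}\label{E:CS}
 \Bigl(\sum_{j\in J_i}a_j\Bigr)^2\le\sum_{j\in J_i}\kappa_ja_j^2
 \qquad\text{for all real }a_j.
\end{equation}
The pairwise influences and their total are
\[
 \Gamma_{jj'}=\sum_i\Delta_if_j\,\Delta_if_{j'},\qquad
 Q=\sum_{j,j'}\Gamma_{jj'}=\sum_i(\Delta_iW)^2 .
\]
Thus $\E\Gamma$ is the covariance matrix of the family, and
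$\E Q=\sigma^2$.

\begin{lemma}\label{L:gram}
For admissible weights, $0\preceq\Gamma\preceq\diag(\kappa_j\Gamma_{jj})$
at every value of $Z$. In particular,
$\sigma^2\le\sum_j\kappa_j\E f_j^2$.
\end{lemma}

The last inequality is the variance drop lemma of Madiman and
Barron~\cite{MB}. We will need the pointwise statement.

\section{Main results}
\label{S:main}

\begin{theorem}\label{T:four}
There is an absolute constant $C$ such that, for every family with
$\sigma>0$ and all admissible weights,
\[
 \rho(W)\le C\Bigl(\frac1{\sigma^4}\sum_j\kappa_j^3\,\E f_j^4\Bigr)^{1/10}.
\]
\end{theorem}

For independent summands this gives Lyapunov's fourth moment condition.
The proof is on page~\pageref{P:four}, and runs as follows.

By Lemma~\ref{L:HB} the task is to show that $Q$ concentrates. Let
$R_j=\sum_{j'}\Gamma_{jj'}$. Deleting the rows and columns indexed by
$J_i$ leaves a matrix that does not depend on $Z_i$. Hence
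\begin{equation}\label{E:delete}
 \Delta_iQ=2\sum_{j\in J_i}\Delta_iR_j
 -\sum_{j,j'\in J_i}\Delta_i\Gamma_{jj'} .
\end{equation}
The variables $R_j$ and $\Gamma_{jj'}$ are the same for every $i$. When we
square and sum over $i$, orthogonality of increments therefore charges
each of them only once, however many variables it reads. This gives the
first of two lemmas, and the second bounds its right side.

\begin{lemma}\label{L:delete}
\[
 \V[Q]\le8\,\E\sum_j\kappa_jR_j^2
 +2\,\E\sum_{j,j'}\kappa_j\kappa_{j'}\Gamma_{jj'}^2 .
\]
\end{lemma}

\begin{lemma}\label{L:pairs}
Let $\Lambda=\bigl(\sum_j\kappa_j^3\Gamma_{jj}^2\bigr)^{1/2}$. At every
value of $Z$,
\[
 \sum_{j,j'}\kappa_j\kappa_{j'}\Gamma_{jj'}^2\le\Lambda^2,\qquad
 \sum_j\kappa_jR_j^2\le\Lambda Q,\qquad
 \max_i(\Delta_iW)^2\le\Lambda .
\]
\end{lemma}

For a bounded read-$k$ family with $\sigma^2$ of order $n$,
Theorem~\ref{T:four} requires $k=o(n^{1/3})$. Higher moments allow us to
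go further.

\begin{theorem}\label{T:all}
Consider a sequence of read-$k$ families $f_1,\dots,f_n$, where
$n\to\infty$ and $k=k(n)\ge1$. Suppose that for every $p<\infty$ the norms
$\|f_j\|_p$ are bounded uniformly in $j$ and $n$. If
$\sigma\ge kn^\epsilon$ for some fixed $\epsilon>0$, then $\rho(W)\to0$.
\end{theorem}

The proof is on page~\pageref{P:all}. The first sum in~\eqref{E:delete}
is negligible under these hypotheses. The second defines a new martingale
$W_1$, to which we apply the deletion argument again. Continuing in this
way yields the following sequence.

\begin{lemma}\label{L:tower}
Under the moment hypothesis of Theorem~\ref{T:all} there are centered
functions $W_0=W,W_1,W_2,\dots$ of $Z$, with all moments finite, that have
the following property. Put $N=2^r$ and $Q_r=\sum_i(\Delta_iW_r)^2$. For
every $r$ and $\delta>0$ there is a constant $C$, independent of $n$ and
$k$, such that
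\begin{align}
 \E W_r^2&\le Cn^{1+\delta}k^{2N-1},\label{E:tower1}\\
 \sum_i\E(\Delta_iW_r)^4+\E\bigl(Q_r-\E Q_r-W_{r+1}\bigr)^2
 &\le Cn^\delta k^{2N}\|Q_r\|_2 .\label{E:tower2}
\end{align}
\end{lemma}

If $W_r$ is far from normal, then by Lemma~\ref{L:HB} the standard
deviation of $Q_r$ is at least a constant times its mean. Since
$Q_r\ge0$, this forces $W_{r+1}$ to be far from normal as well. A failure
of normality thus propagates to every level and makes $\E W_r^2$ at least
of order $\sigma^{2N}$. For large $r$ this contradicts~\eqref{E:tower1}.
Positivity plays here the role that Marcinkiewicz's theorem plays in
Janson's criterion~\cite{Janson}.

We can now answer the question of the introduction.

\begin{corollary}\label{C:1}
Consider a sequence of experiments with reach at most $k$ and
$\liminf n\V[\hat\tau]>0$. Then $(\hat\tau-\tau)/\sqrt{\V[\hat\tau]}$
converges in distribution to $N(0,1)$ in each of the following cases:
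\begin{enumerate}
\item[(a)] the fourth moments of the outcomes are uniformly bounded and
$k=o(n^{1/3})$;
\item[(b)] every moment of the outcomes is uniformly bounded and
$k\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$.
\end{enumerate}
The conclusion can fail in (a) when $k=n^{1/3}$. It can fail in (b) when
$k=n^{1/2}$, even if $|Y_j|\le1$.
\end{corollary}

\section{Applications}
\label{S:appl}

We address two practical questions:\\
(a) which interval should be reported when only a bound on the reach is
known, and\\
(b) how fast must interference decay if every treatment can affect every
outcome?

\subsection{Confidence intervals without the network}

Fix $0<\alpha<1$ and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Define
\[
 \hat v=\frac1n\sum_j(H_j-\hat\tau)^2,\qquad
 I=\Bigl[\hat\tau-z_\alpha\sqrt{k\hat v/n},\;
 \hat\tau+z_\alpha\sqrt{k\hat v/n}\Bigr].
\]
This is the usual Wald interval with $n$ replaced by $n/k$. Its coverage
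is governed by
\[
 v=\frac1n\sum_j\E(H_j-\tau)^2,\qquad
 \beta=\frac1{nv^2}\sum_j\E(H_j-\tau)^4 .
\]

\begin{theorem}\label{T:interval}
Every experiment with reach at most $k$ and $v>0$ satisfies
\[
 \Prob(\tau\notin I)\le\alpha+C_\alpha(\beta k/n)^{1/10},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

With bounded kurtosis $\beta$, the interval is therefore asymptotically
valid for all $k=o(n)$. This includes experiments whose dependency graph
is complete. The range is larger than in Corollary~\ref{C:1} because, by
Theorem~\ref{T:four}, normality can fail there only when $\V[\hat\tau]$ is
much smaller than $kv/n$. In that case $I$ is conservative.

\subsection{Optimal length}

Let $\mathcal M_{n,k}$ be the class of experiments with $\pi_j=1/2$,
outcomes in $\{-1,1\}$, reach at most $k$, and $|\tau|\le1$. In this class
$|H_j|=2$, $v\ge3$ and $\beta\le3$. So for $k=o(n)$ the interval $I$ is
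uniformly asymptotically valid, and its length is at most
$4z_\alpha\sqrt{k/n}$.

\begin{theorem}\label{T:lower}
Let $k$ divide $n$, with $k\to\infty$ and $k=o(n)$. Let $I_n$ be any
intervals computed from $(Z,Y)$ such that
$\liminf_n\inf_{\mathcal M_{n,k}}\Prob(\tau\in I_n)\ge1-\alpha$. Then
their lengths satisfy
\[
 \liminf_n\;\sqrt{n/k}\,\sup_{\mathcal M_{n,1}}\E|I_n|\ge4z_\alpha .
\]
\end{theorem}

As $\mathcal M_{n,1}\subset\mathcal M_{n,k}$, the interval $I$ has
asymptotically minimax length. The supremum is taken over experiments
with no interference at all, so a procedure that is valid for reach $k$
cannot adapt to a smaller reach.

\subsection{Interference that decays with distance}

Suppose the units are the vertices of a known undirected network, and let
$B(j,s)$ be the ball of radius $s$ about $j$. Assume $|B(j,s)|\le b(s)$,
where $b$ does not depend on $n$, is strictly increasing and unbounded,
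and satisfies $b(0)=1$ and $b(s+1)\le C_0b(s)$. Polynomial and exponential
growth are both allowed. In this subsection the $H_j$ may be any functions
of $Z$, with $\hat\tau=n^{-1}\sum_jH_j$ and $\tau=\E\hat\tau$. This covers
weighted estimators of spillover effects as well as~\eqref{E:HT}. Put
\[
 \theta_s^2=\frac1n\sum_j\bigl\|H_j-\E[H_j\mid Z_{B(j,s)}]\bigr\|_2^2 .
\]

\begin{theorem}\label{T:decay}
Suppose $|H_j|\le C_0$ and $\theta_s\le C_0b(s)^{-\gamma}$ for all $s$,
where $\gamma>1/2$. Then $n\V[\hat\tau]=O(1)$, and
$\rho(\hat\tau-\tau)\to0$ if $\liminf n\V[\hat\tau]>0$.

Moreover, let $h\to\infty$ with $b(2h)=o(\sqrt n)$. Let $K_{jj'}$ be the
indicator of $j'\in B(j,2h)$, and put $e_j=H_j-\hat\tau$ and
$\mu_j=\E H_j-\tau$. Then
\begin{equation}\label{E:HAC}
 \frac1n\,e^TKe=n\V[\hat\tau]+\frac1n\,\mu^TK\mu+o_P(1).
\end{equation}
\end{theorem}

Normality and the expansion~\eqref{E:HAC} are the conclusions obtained by
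Leung~\cite{Leung}, who uses an $L^1$ version of $\theta_s$. The conditions
of~\cite{KMS,Leung} require a radius at which the balls have average size
$o(\sqrt n)$ while that coefficient is already $o(n^{-3/2})$. For a
coefficient that is a negative power of the ball size, the exponent must
then exceed $3$. For bounded variables $\theta_s^2$ is at most a constant
times the $L^1$ coefficient, so Theorem~\ref{T:decay} lowers this exponent
to $1$. For time series the $L^2$ exponent $1/2$ is
classical~\cite{McLeish}.

The theorem is false for $\gamma=1/2$. Take a cubic grid or a complete
binary tree with its natural $b$. There a unit, say unit $1$, is within
distance $s_0$ of all others, where $b(s_0)=O(n)$. Let $\pi_j=1/2$ and
$Y_j=(2Z_j-1)Z_1/\sqrt n$. Then $\theta_s\le n^{-1/2}$ for $s<s_0$ and
$\theta_s=0$ otherwise, so $\theta_s=O(b(s)^{-1/2})$. Yet
$\sqrt n\,\hat\tau=2Z_1$.

\section{Discussion}
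\label{S:discussion}

A dependency graph records which pairs of outcomes share a treatment. It
does not record that the variance of an outcome has to be divided among
the treatments it reads. Pairwise influences keep this information, and
this is why $k$ can replace $k^2$.

Three scales of reach emerge. When the variance has order $1/n$, four
moments give normality below $n^{1/3}$, and bounded outcomes give it below
$n^{1/2-\epsilon}$. Normal quantiles with an inflated variance remain
valid for all $k=o(n)$.

Some questions are not settled here. Theorem~\ref{T:all} gives no rate of
convergence, and we do not know whether its factor $n^\epsilon$ can be
replaced by a logarithm for bounded summands. The exponent $1/10$ in
Theorem~\ref{T:four} is unlikely to be optimal. Finally, our proofs use
independence of the assignments. Theorems~\ref{T:four} and~\ref{T:all}
allow whole clusters to be assigned independently, but they do not cover
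designs that fix the number of treated units.

\section{Proofs}
\label{S:proofs}

\subsection{Proofs of basic facts}

\begin{proof}[Proof of Lemma~\ref{L:increments}]
By independence, $\E[f\mid\mathcal F_i]$ is obtained by integrating out
the coordinates in $S$ that exceed $i$. This gives (a). Part (b) is the
orthogonality of martingale increments. The noncommutative
Burkholder--Gundy inequality~\cite{PX} states that for $2\le p<\infty$
\[
 \E\tr\Bigl(\sum_i(\Delta_iM)^T\Delta_iM\Bigr)^{p/2}
 \le C_p\,\E\tr(M^TM)^{p/2},
\]
where the trace is applied to the matrix power and $C_p$ does not depend
on the size of $M$ or on $m$. The trace of a positive semidefinite
$D\times D$ matrix lies between its norm and $D$ times its norm, which
gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:HB}]
Let $Q'=\sum_i\E[(\Delta_iW)^2\mid\mathcal F_{i-1}]$. The fourth moment
case of the theorem in~\cite{HB} is the asserted inequality with $\V[Q']$
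in place of $\V[Q]$. Since $Q-Q'$ is a sum of martingale differences,
$\E(Q-Q')^2\le\sum_i\E(\Delta_iW)^4$. Hence
$\V[Q']\le2\V[Q]+2\sum_i\E(\Delta_iW)^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:gram}]
For $t\in\mathbb{R}^n$, Lemma~\ref{L:increments}(a) and~\eqref{E:CS} give
\[
 0\le t^T\Gamma t=\sum_i\Bigl(\sum_{j\in J_i}t_j\Delta_if_j\Bigr)^2
 \le\sum_j\kappa_jt_j^2\,\Gamma_{jj}.
\]
For the last claim set all $t_j=1$ and take expectations.
\end{proof}

\subsection{Proofs for main results}

\begin{proof}[Proof of Lemma~\ref{L:delete}]
By Lemma~\ref{L:increments}(a), $\Gamma_{jj'}$ is a function of
$Z_{S_j\cup S_{j'}}$. Therefore $\Delta_i$ annihilates
\[
 \sum_{j,j'\notin J_i}\Gamma_{jj'}
 =Q-2\sum_{j\in J_i}R_j+\sum_{j,j'\in J_i}\Gamma_{jj'},
\]
which proves~\eqref{E:delete}. We apply~\eqref{E:CS} once to the first sum
in~\eqref{E:delete} and twice to the second:
\[
 (\Delta_iQ)^2\le8\sum_j\kappa_j(\Delta_iR_j)^2
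 +2\sum_{j,j'}\kappa_j\kappa_{j'}(\Delta_i\Gamma_{jj'})^2 .
\]
Now take expectations, sum over $i$, and use
$\sum_i\E(\Delta_ig)^2=\V[g]\le\E g^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:pairs}]
Let $P=\diag(\kappa_j)$. As $P\Gamma P$ is positive semidefinite,
Lemma~\ref{L:gram} gives
\[
 \sum_{j,j'}\kappa_j\kappa_{j'}\Gamma_{jj'}^2=\tr(\Gamma\,P\Gamma P)
 \le\tr\bigl(\diag(\kappa_j\Gamma_{jj})\,P\Gamma P\bigr)=\Lambda^2 .
\]
For every $i$, admissibility and the Cauchy--Schwarz inequality give
\[
 \sum_{j\in J_i}\kappa_j\Gamma_{jj}
 =\sum_{j\in J_i}\kappa_j^{-1/2}\,\kappa_j^{3/2}\Gamma_{jj}\le\Lambda .
\]
By~\eqref{E:CS} the left side is at least $(\Delta_iW)^2$, which is the
third claim. Finally $R_j=\sum_{i\in S_j}\Delta_if_j\,\Delta_iW$, so
\[
 \sum_j\kappa_jR_j^2
 \le\sum_j\kappa_j\Gamma_{jj}\sum_{i\in S_j}(\Delta_iW)^2
 =\sum_i(\Delta_iW)^2\sum_{j\in J_i}\kappa_j\Gamma_{jj}\le\Lambda Q.
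 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:four}]
\label{P:four}
Put $\ell=\|\Lambda\|_2$ and $s^2=\V[Q]$. Lemma~\ref{L:increments}(c) with
$p=4$ gives $\ell^2\le C\sum_j\kappa_j^3\E f_j^4$. It thus suffices to
prove $\rho(W)^5\le C\ell/\sigma^2$, and we may assume $\ell\le\sigma^2$.
Since $\|Q\|_2\le\sigma^2+s$, Lemmas~\ref{L:delete} and~\ref{L:pairs} give
\[
 s^2\le8\ell(\sigma^2+s)+2\ell^2\le8\ell\sigma^2+\tfrac12s^2+34\ell^2 .
\]
Hence $s^2\le84\ell\sigma^2$, and in particular $s\le10\sigma^2$. Also
\[
 \sum_i\E(\Delta_iW)^4\le\E[\Lambda Q]\le\ell(\sigma^2+s)
 \le11\ell\sigma^2 .
\]
Lemma~\ref{L:HB} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:tower}]
Write $\xi\prec a$ if for all $p\ge1$ and $\delta>0$ we have
$\|\xi\|_p\le Cn^\delta a$, with $C$ independent of $n$, $k$ and the indices
on which $\xi$ depends. Such bounds can be added and, by H\"older's
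inequality, multiplied. They are preserved by maxima over $n$ indices,
because $\|\max_j|\xi_j|\|_p\le n^{1/p'}\max_j\|\xi_j\|_{p'}$ for all
$p'\ge p$. Similarly, Lemma~\ref{L:increments}(c) with large $p$ shows that
for a matrix with $n^{O(1)}$ columns
\begin{equation}\label{E:square}
 \|M\|_\op\prec a\quad\Longrightarrow\quad
 \Bigl\|\sum_i(\Delta_iM)^T\Delta_iM\Bigr\|_\op\prec a^2 .
\end{equation}

\emph{Step 1: regular arrays.} A \emph{local tensor} of order $N$ is a
collection $G(\bj)$, $\bj\in[n]^N$, in which $G(\bj)$ is a function of the
variables in $S_{j_1}\cup\dots\cup S_{j_N}$. For $E\subset[N]$ its
normalized marginal is
\[
 G^E(\bj_E)=k^{|E|/2}\sum_{\bj_{[N]\setminus E}}G(\bj).
\]
For disjoint $U,V\subset[N]$, let $G^{U|V}$ be $G^{U\cup V}$ arranged as a
matrix with rows $\bj_U$ and columns $\bj_V$.

An \emph{array} of order $N$ is a sequence $T=(T_i)_{i\le m}$ of local
tensors such that $(T_i(\bj))_i$ is a martingale difference sequence for
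every $\bj$. Let $T^{U|V}$ be the matrix obtained by stacking the
$T_i^{U|V}$, with rows $(i,\bj_U)$ and columns $\bj_V$. Call $T$
\emph{regular} if
\begin{enumerate}
\item[(T1)] $\sum_i\sum_{\bj_E:\,j_e=j}T_i^E(\bj_E)^2\prec k^{2N-1}$ for all
$e\in E\subset[N]$ and $j\in[n]$;
\item[(T2)] $\|T^{U|V}\|_\op\prec k^N$ for all disjoint $U,V$ with
$V\neq\varnothing$;
\item[(T3)] $\max_i(T_i^\varnothing)^2\prec k^{2N}$ and
$\sum_i(T_i^\varnothing)^2\prec nk^{2N-1}$.
\end{enumerate}
A signed sum of a bounded number of regular arrays is regular.

\emph{Step 2: from tensors to arrays.} Let $G$ be a local tensor of order
$N$ and let $\varnothing\ne A\subset[N]$. Suppose that
\begin{enumerate}
\item[(G1)] $\sum_{\bj_E:\,j_e=j}G^E(\bj_E)^2\prec k^{2N-1}$ whenever
$E\supset A$, $e\in E$ and $j\in[n]$;
\item[(G2)] $\|G^{U|V}\|_\op\prec k^N$ whenever $U\supset A$ and
$V\ne\varnothing$ are disjoint.
\end{enumerate}
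We claim that the array
\begin{equation}\label{E:array}
 T_i(\bj)=\mathbf 1\{\bj_A\in J_i\}\,\Delta_iG(\bj)
\end{equation}
is regular. Here $\bj_A\in J_i$ means that $j_a\in J_i$ for all $a\in A$.
It is an array by Lemma~\ref{L:increments}(a), and its marginals are
\begin{equation}\label{E:marginal}
 T_i^E(\bj_E)=\mathbf 1\{\bj_{A\cap E}\in J_i\}\;k^{-|A\setminus E|/2}
 \sum_{\bj_{A\setminus E}\in J_i}\Delta_iG^{A\cup E}(\bj_{A\cup E}).
\end{equation}
The sum has at most $k^{|A\setminus E|}$ terms, so
\begin{equation}\label{E:marginalCS}
 T_i^E(\bj_E)^2\le
 \sum_{\bj_{A\setminus E}\in J_i}
 \bigl(\Delta_iG^{A\cup E}(\bj_{A\cup E})\bigr)^2 .
\end{equation}
For $F\supset A$ and $e\in F$ put
\[
 \omega_F(e,j)=\sum_i\sum_{\bj_F:\,j_e=j}\bigl(\Delta_iG^F(\bj_F)\bigr)^2 .
\]
By (G1) and~\eqref{E:square} for a single column,
$\omega_F(e,j)\prec k^{2N-1}$. By~\eqref{E:marginalCS} the sum in (T1) is
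at most $\omega_{A\cup E}(e,j)$, which proves (T1). Fix $a\in A$. Taking
$E=\varnothing$ in~\eqref{E:marginalCS} gives
\[
 (T_i^\varnothing)^2\le\sum_{j\in J_i}\omega_A(a,j)
 \le k\max_j\omega_A(a,j),\qquad
 \sum_i(T_i^\varnothing)^2\le\sum_j\omega_A(a,j),
\]
which proves (T3).

For (T2), suppose first that some $e$ lies in $A\cap V$. Then column
$\bj_V$ of $T^{U|V}$ is supported on the rows with $j_e\in J_i$. Let
$\nu(\bj_V)$ be the Euclidean norm of this column. For any vector $u$
indexed by the rows,
\begin{align*}
 |u^TT^{U|V}|^2
 &\le\sum_{\bj_V}\nu(\bj_V)^2\sum_{i:\,j_e\in J_i}\sum_{\bj_U}u(i,\bj_U)^2\\
 &=\sum_{i,\bj_U}u(i,\bj_U)^2\sum_{j\in J_i}\;
   \sum_{\bj_V:\,j_e=j}\nu(\bj_V)^2 .
\end{align*}
The innermost sum is the one in (T1) with $E=U\cup V$. Hence
$\|T^{U|V}\|_\op^2\prec k\cdot k^{2N-1}$.

Suppose next that $A\cap V=\varnothing$, and let $M=G^{(A\cup U)|V}$.
In~\eqref{E:marginal} with $E=U\cup V$, neither the indicator nor the range
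of summation involves $\bj_V$. We may therefore multiply by a vector $x$
indexed by the columns before using the Cauchy--Schwarz inequality. This
gives
\[
 |T^{U|V}x|^2\le\sum_i|(\Delta_iM)x|^2
 \le\Bigl\|\sum_i(\Delta_iM)^T\Delta_iM\Bigr\|_\op|x|^2 .
\]
Now (G2) and~\eqref{E:square} prove (T2), and the claim follows.

\emph{Step 3: from arrays to tensors.} Let $T$ be regular of order $N$.
Its pairwise influences
\[
 G(\bj,\bj')=\sum_iT_i(\bj)\,T_i(\bj')
\]
form a local tensor of order $2N$. For $E\subset[2N]$ let $E_1$ and $E_2$
be its parts in the two halves, each regarded as a subset of $[N]$. Then
$G^E=\sum_iT_i^{E_1}\otimes T_i^{E_2}$. We claim that (G1) and (G2) hold,
with $2N$ in place of $N$, for every $A$ that meets both halves.

For (G1), assume by symmetry that $e$ is in the first half. Since
$E_2\ne\varnothing$,
\[
 \sum_{\bj_E:\,j_e=j}G^E(\bj_E)^2
 \le\|T^{\varnothing|E_2}\|_\op^2
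 \sum_i\sum_{\bj_{E_1}:\,j_e=j}T_i^{E_1}(\bj_{E_1})^2
 \prec k^{2N}k^{2N-1}.
\]
For (G2), assume by symmetry that $V_1\ne\varnothing$. We also have
$U_2\ne\varnothing$, because $U\supset A$. With $P_i=T_i^{U_1|V_1}$ and
$P_i'=T_i^{U_2|V_2}$,
\[
 G^{U|V}=\sum_iP_i\otimes P_i'
 =\sum_i(\mathrm{Id}\otimes P_i')(P_i\otimes\mathrm{Id}).
\]
This is a block row times a block column. By (T2),
\[
 \|G^{U|V}\|_\op
 \le\Bigl\|\sum_iP_i'P_i'^{\,T}\Bigr\|_\op^{1/2}
    \Bigl\|\sum_iP_i^TP_i\Bigr\|_\op^{1/2}
 =\|T^{V_2|U_2}\|_\op\,\|T^{U_1|V_1}\|_\op\prec k^{2N}.
\]

\emph{Step 4: the recursion.} We construct regular arrays of orders
$N=2^r$ and define $W_r=\sum_iT_i^\varnothing$, so that
$\Delta_iW_r=T_i^\varnothing$. For $r=0$ apply Step 2 to $G(j)=f_j$ and
$A=\{1\}$. Condition (G1) reads $kf_j^2\prec k$, which is the moment
hypothesis, and (G2) is vacuous. The resulting array is
$T_i(j)=\Delta_if_j$, and $W_0=W$.

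Given the array $T$ at level $r$, form $G$ as in Step 3, so that
$G^\varnothing=Q_r$. If no coordinate of $\bj\in[n]^{2N}$ lies in $J_i$,
then $\Delta_iG(\bj)=0$. Inclusion and exclusion therefore give
\begin{equation}\label{E:inclusion}
 \Delta_iQ_r=\sum_{\varnothing\ne A\subset[2N]}(-1)^{|A|+1}
 \sum_{\bj}\mathbf 1\{\bj_A\in J_i\}\,\Delta_iG(\bj).
\end{equation}
Define the array at level $r+1$ as the sum, with these signs, of the
arrays~\eqref{E:array} over all $A$ that meet both halves. It is regular by
Steps 2 and 3.

Summing~\eqref{E:inclusion} over $i$ shows that $Q_r-\E Q_r-W_{r+1}$ is a
signed sum, over the nonempty $A$ contained in one half, of
\[
 D_A=\sum_ik^{-|A|/2}\sum_{\bj_A\in J_i}\Delta_iG^A(\bj_A).
\]
For such $A$ we have $G^A=\sum_iT_i^\varnothing\,T_i^A$. Orthogonality of
increments, the Cauchy--Schwarz inequality and (T2) give
\[
 \E D_A^2\le\sum_{\bj_A}\sum_i\E\bigl(\Delta_iG^A(\bj_A)\bigr)^2
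 \le\E|G^A|^2
 \le\E\bigl[\|T^{\varnothing|A}\|_\op^2\,Q_r\bigr]
 \le Cn^\delta k^{2N}\|Q_r\|_2 .
\]
By (T3), the same bound holds for
$\sum_i\E(T_i^\varnothing)^4\le\E[Q_r\max_i(T_i^\varnothing)^2]$. This
proves~\eqref{E:tower2}. Inequality~\eqref{E:tower1} follows from the
second part of (T3), since $\E W_r^2=\E Q_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:all}]
\label{P:all}
Suppose the conclusion fails, and pass to a subsequence on which $\rho(W)$
is bounded away from zero. Let $\sigma_r^2=\E W_r^2=\E Q_r$. We show by
induction that for every $r$ there is $c_r>0$ such that
\begin{equation}\label{E:induction}
 \sigma_r\ge c_r\sigma^{2^r}\quad\text{and}\quad\rho(W_r)\ge c_r
 \qquad\text{for all large }n.
\end{equation}
The case $r=0$ is our assumption.

Assume~\eqref{E:induction} for $r$, and put $N=2^r$ and $s^2=\V[Q_r]$.
Since $\sigma\ge kn^\epsilon$,
\[
 n^\epsilon k^{2N}\le n^{\epsilon-2N\epsilon}\sigma^{2N}=o(\sigma_r^2).
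\]
So the right side of~\eqref{E:tower2}, with $\delta=\epsilon$, is
$o\bigl(\sigma_r^2(\sigma_r^2+s)\bigr)$. Lemma~\ref{L:HB} gives
\[
 c_r^5\le C\,\frac{s^2}{\sigma_r^4}+o\Bigl(1+\frac s{\sigma_r^2}\Bigr).
\]
Hence $s\ge c\sigma_r^2$ for some $c>0$ and all large $n$. The right side
of~\eqref{E:tower2} is then $o(s^2)$, and therefore
\[
 W_{r+1}=Q_r-\sigma_r^2-D\qquad\text{with}\quad\|D\|_2=o(s).
\]
It follows that $\sigma_{r+1}=(1+o(1))s$, which gives the first inequality
in~\eqref{E:induction} for $r+1$. Since $Q_r\ge0$,
\[
 \frac{W_{r+1}}{\sigma_{r+1}}\ge-\frac{1+o(1)}c-\frac D{\sigma_{r+1}} .
\]
Thus $\Prob(W_{r+1}\le-2\sigma_{r+1}/c)\to0$, and
$\liminf\rho(W_{r+1})\ge\Phi(-2/c)>0$. This completes the induction.

Combining~\eqref{E:induction} with~\eqref{E:tower1} for $\delta=1$, we get
for every fixed $N=2^r$ and all large $n$
\[
 c_r^2\,n^{2N\epsilon}k^{2N}\le\sigma_r^2\le Cn^2k^{2N}.
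\]
This is impossible once $N>1/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:1}]
The family $f_j=H_j-\E H_j$ is read-$k$ and inherits the moment bounds of
the outcomes. Its sum is $W=n(\hat\tau-\tau)$, and $\sigma^2\ge cn$ for
large $n$. In case (a), $k^3\sum_j\E f_j^4=o(n^2)$ and
Theorem~\ref{T:four} applies. In case (b), $\sigma\ge kn^{\epsilon/2}$ for
large $n$ and Theorem~\ref{T:all} applies.

For the counterexamples let $\pi_j=1/2$ and $k=2^t$. Divide the units into
$q=2^a$ blocks of size $k$, where $a\in\{t,2t\}$, so that $a\le k$. Let
$\xi_c$ be the indicator that the first $a$ units of block $c$ are all
treated. For $j$ in block $c$ put
\[
 Y_j=(2Z_j-1)\,\xi_c\,\sqrt n/k .
\]
The reach is $k$ and $H_j=2\xi_c\sqrt n/k$. The $\xi_c$ are independent
with mean $1/q$. Hence $\sqrt n\,\hat\tau=2\sum_c\xi_c$ converges to twice
a Poisson variable of mean $1$, and $n\V[\hat\tau]\to4$. If $a=2t$, then
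$k=n^{1/3}$ and $\E Y_j^4=n/k^3=1$. If $a=t$, then $k=n^{1/2}$ and
$|Y_j|\le1$.
\end{proof}

\subsection{Proofs for the applications}

\begin{proof}[Proof of Theorem~\ref{T:interval}]
Let $\delta=\beta k/n$, and note that $\beta\ge1$. We may assume
$\delta^{1/4}\le3/4$. Put $f_j=H_j-\E H_j$. By Lemma~\ref{L:gram},
$\lambda=\sigma^2/(nkv)\le1$. Since $\E f_j^4\le16\,\E(H_j-\tau)^4$,
\[
 k^3\sum_j\E f_j^4\le16\,\delta\,(nkv)^2 .
\]
We claim that for $z_\alpha/2\le t\le z_\alpha$
\begin{equation}\label{E:tail}
 \Prob\bigl(|W|>t\sqrt{nkv}\bigr)\le2\Phi(-t)+C_\alpha\delta^{1/10}.
\end{equation}
If $\lambda\le\alpha z_\alpha^2/4$, Chebyshev's inequality bounds the left
side by $\lambda/t^2\le\alpha\le2\Phi(-t)$. Otherwise the left side is at
most $\Prob(|W|>t\sigma)\le2\Phi(-t)+2\rho(W)$, and Theorem~\ref{T:four}
gives $\rho(W)\le C(\delta/\lambda^2)^{1/10}\le C_\alpha\delta^{1/10}$.

Next, $\hat v=n^{-1}\sum_j(H_j-\tau)^2-(\hat\tau-\tau)^2$. The squares
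$(H_j-\tau)^2$ also form a read-$k$ family, so Lemma~\ref{L:gram} gives
\[
 \E|\hat v-v|\le\sqrt\delta\,v+kv/n\le2\sqrt\delta\,v .
\]
Thus $\hat v\ge(1-\delta^{1/4})v$ outside an event of probability at most
$2\delta^{1/4}$. Apply~\eqref{E:tail} with
$t=z_\alpha(1-\delta^{1/4})^{1/2}$, for which
$2\Phi(-t)\le\alpha+C_\alpha\delta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Divide the units into $q=n/k$ blocks of size $k$. Fix $0<\epsilon<1/2$ and
draw $\vartheta$ uniformly from $[-\epsilon,\epsilon]$. Given $\vartheta$,
draw independent signs $\xi_c(w)$ of mean $\vartheta$, one for each block
$c$ and each $w\in\{0,1\}^k$. For $j$ in block $c$ let
$Y_j=(2Z_j-1)\xi_c(Z_c)$, where $Z_c$ is the assignment of the block. This
random experiment has reach at most $k$, and
\[
 \tau=\frac2{q2^k}\sum_{c,w}\xi_c(w),\qquad
 q\,\E(\tau-2\vartheta)^2\le4\cdot2^{-k}\to0 .
\]
In particular it lies in $\mathcal M_{n,k}$ with probability tending to
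one. Enlarge $I_n$ by $\epsilon/\sqrt q$ at both ends. The enlarged
interval contains $2\vartheta$ with probability at least $1-\alpha-o(1)$.

The data are equivalent to $Z$ together with the $q$ signs $\xi_c(Z_c)$.
Given $\vartheta$, these signs are independent, have mean $\vartheta$, and
are independent of $Z$. By the Bernstein--von Mises theorem
\cite[Theorem~10.1]{vdV}, under each $\vartheta_0\in(-\epsilon,\epsilon)$
the posterior law of $2\sqrt q\,\vartheta$ is within $o_P(1)$ in total
variation of a normal law with variance $4(1-\vartheta_0^2)$. Such a law
gives an interval of length $x$ mass at most
\[
 \Psi(x)=2\Phi\bigl(x/(4\sqrt{1-\epsilon^2})\bigr)-1 .
\]
Averaging over the data and using dominated convergence in $\vartheta_0$,
\begin{equation}\label{E:bayes}
 1-\alpha\le\E\,\Psi\bigl(\sqrt q\,|I_n|+2\epsilon\bigr)+o(1).
\end{equation}

The law of the data is unchanged if we instead draw a single sign $\xi_c$
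of mean $\vartheta$ for each block and set $Y_j=(2Z_j-1)\xi_c$. This second
random experiment has reach $1$, and lies in $\mathcal M_{n,1}$ with
probability tending to one. On $[0,\infty)$ the function $\Psi$ is bounded,
increasing and concave. So~\eqref{E:bayes} and Jensen's inequality give
\[
 1-\alpha\le
 \Psi\Bigl(\sqrt q\,\sup_{\mathcal M_{n,1}}\E|I_n|+2\epsilon\Bigr)+o(1).
\]
The lower limit in the theorem is therefore at least
$4z_\alpha\sqrt{1-\epsilon^2}-2\epsilon$. Now let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:decay}]
For a finite family $u=(u_j)$, not necessarily centered, define the
seminorm
\[
 [u]=\Bigl(\sum_i\Bigl(\sum_j\|\Delta_iu_j\|_2\Bigr)^2\Bigr)^{1/2}.
\]
Lemma~\ref{L:increments} and the Cauchy--Schwarz inequality give
\begin{equation}\label{E:seminorm}
 \sum_{j,j'}|\Cov(u_j,u'_{j'})|\le[u][u'],\qquad
 [u]^2\le k\sum_j\|u_j\|_2^2\quad\text{if $u$ is read-$k$.}
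\end{equation}
Suppose that $\sum_j\|u_j\|_2^2\le a^2$, and that for every $t\ge1$ there
is a read-$\lambda t$ family $u^t$ with
$\sum_j\|u_j-u^t_j\|_2^2\le a^2t^{-2\gamma}$. Then $u^{2t}-u^t$ is
read-$3\lambda t$, so~\eqref{E:seminorm} gives
$[u^{2t}-u^t]\le2a\sqrt{3\lambda}\,t^{1/2-\gamma}$. Likewise
$[u^1]\le2a\sqrt\lambda$. The seminorm is continuous in $L^2$ and
$\gamma>1/2$, so summing a geometric series yields
\begin{equation}\label{E:scales}
 [u-u^t]\le Ca\sqrt\lambda\,t^{1/2-\gamma},\qquad [u]\le Ca\sqrt\lambda .
\end{equation}

Let $f_j=H_j-\E H_j$. Let $s(t)$ be the largest $s$ with $b(s)\le t$, so
that $b(s(t))>t/C_0$, and put $f_j^t=\E[f_j\mid Z_{B(j,s(t))}]$. Network
distance is symmetric, so $f^t$ is read-$t$. Thus~\eqref{E:scales} applies
with $\lambda=1$ and $a=C\sqrt n$, and $\sigma^2\le[f]^2\le Cn$.

Take $t=n^{1/4}$. Then $\sum_j(f_j-f_j^t)$ has variance $o(n)$. If
$\sigma^2\ge cn$, Theorem~\ref{T:four} shows that $\sum_jf_j^t$ is
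asymptotically normal, because $t^3n=o(n^2)$. Slutsky's lemma gives the
same for $W$.

For~\eqref{E:HAC} put $D=b(2h)=o(\sqrt n)$, which bounds the row sums of
$K$. We have $e=f+\mu-(W/n)\mathbf 1$, where all entries are bounded and
$W/n=O_P(n^{-1/2})$. Hence
\[
 e^TKe=f^TKf+2\mu^TKf+\mu^TK\mu+O_P(D\sqrt n).
\]
Applying~\eqref{E:scales} to $u_j=(K\mu)_jf_j$, with $\lambda=1$ and
$a=CD\sqrt n$, shows that $\mu^TKf=O_P(D\sqrt n)$. Next apply it to the
products $f_jf_{j'}$ with $K_{jj'}=1$, approximated by $f_j^tf_{j'}^t$.
Here $\lambda=2D$, and boundedness allows $a^2=CDn$. This shows that
$f^TKf-\E[f^TKf]=O_P(D\sqrt n)$.

Finally take $t=b(h)$, so that $s(t)=h$. If $K_{jj'}=0$, then $f_j^t$ and
$f_{j'}^t$ are functions of disjoint sets of variables and are
uncorrelated. By~\eqref{E:seminorm} and~\eqref{E:scales},
\[
 |\sigma^2-\E[f^TKf]|\le\sum_{K_{jj'}=0}|\Cov(f_j,f_{j'})|
 \le[f-f^t]\bigl([f]+[f^t]\bigr)=o(n).
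\]
Dividing by $n$ proves~\eqref{E:HAC}.
\end{proof}

\end{document}
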